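# A short proof of the equivalence of convexity and monotonicity for locally Lipschitz functions on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz function on a finite dimensional Hadamard manifold is convex, strictly convex, or strongly convex with constant $\alpha$ exactly when its generalized gradient is, respectively, monotone, strictly monotone, or strongly monotone with constant $2\alpha$. We give one short proof of these three statements. It works directly from the definition of the generalized directional derivative, written in normal coordinates centred at the far end of a geodesic.

**M.S.C. 2010:** 49J52, 58C20, 26B25.

**Key words:** Geodesic convexity; strong convexity; monotone set valued mapping; generalized gradient; Hadamard manifolds.

## 1 Introduction

On a normed space, convexity of a locally Lipschitz function is equivalent to monotonicity of its generalized gradient, see Clarke [5, Proposition 2.2.9]. Strong and weak convexity in $\mathbb R^n$ were studied by Vial [13]. The convex case was extended to lower semicontinuous functions by Correa, Jofré and Thibault [6]; see also [11].

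On Hadamard manifolds, monotonicity of the subdifferential of a convex function appears in [7]. Barani [3, Section 4] stated the equivalence for locally Lipschitz functions in its ordinary, strict and strong forms, and this is the result that we reprove. Related characterizations use Dini derivatives [1, 9]. Hosseini [10] characterized convexity in the larger class of lower semicontinuous functions, which we do not consider, by means of an approximate mean value theorem.

The argument of [3] needs a substantial tool in each direction. The passage from convexity to monotonicity quotes the theorem that the Clarke and convex subdifferentials of a convex function coincide. This is taken from [4, Remark 3.3], which in turn refers to [2]. The converse uses a chain rule along geodesics and a manifold version of Lebourg's mean value theorem. Strong convexity is then treated separately, with the help of a triangle comparison theorem.

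Our proof uses none of these results. To differentiate at $y$ in the direction of $x$, we use normal coordinates centred at $x$ rather than at $y$. All geodesics ending at $x$ are then straight, and one Lipschitz estimate gives the subgradient inequality. For the converse we subtract a parabola along a geodesic and look at two minimum points. The constant $\alpha$ is arbitrary throughout.

Both steps have antecedents. Moving nearby base points towards one fixed point is used in Banach spaces by Lassonde [12, Theorem 2.1], and our choice of chart carries this device to a manifold. Choosing a minimum point away from one end of an interval is the classical idea behind the mean value inequality for Dini derivatives, see [8, 1]. The contribution here is the resulting proof, and not the equivalence itself.

Section 2 fixes the notation. Section 3 expresses the generalized directional derivative in normal coordinates, and Section 4 proves the equivalence.

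## 2 Preliminary

Throughout, $M$ is a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold with nonpositive sectional curvature. By the Cartan–Hadamard theorem each $\exp_x:T_xM\to M$ is a diffeomorphism, and $d(x,\exp_xu)=\|u\|$. Curvature enters the proofs in no other way.

Given $x,y\in M$, we always write

$$\gamma(t):=\exp_y(t\exp_y^{-1}x),\qquad w:=\exp_x^{-1}y,\qquad \ell:=d(x,y)=\|w\|.$$

Thus $\gamma$ runs from $y$ to $x$ as $t$ goes from $0$ to $1$, and

$$\gamma(t)=\exp_x((1-t)w),\qquad \gamma'(0)=\exp_y^{-1}x,\qquad \gamma'(1)=-w. \tag{2.1}$$

For $a<b$ we have $\exp_{\gamma(a)}^{-1}\gamma(b)=(b-a)\gamma'(a)$. The parallel translation $P_{b,\gamma}^a$ from $\gamma(b)$ to $\gamma(a)$ is an isometry taking $\gamma'(b)$ to $\gamma'(a)$. Hence, for $\zeta\in T_{\gamma(b)}M$ and $\eta\in T_{\gamma(a)}M$,

$$\langle P_{b,\gamma}^a\zeta-\eta,\exp_{\gamma(a)}^{-1}\gamma(b)\rangle=(b-a)\big(\langle\zeta,\gamma'(b)\rangle-\langle\eta,\gamma'(a)\rangle\big). \tag{2.2}$$

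## 3 Generalized gradient

From now on $f:M\to\mathbb R$ is locally Lipschitz. We use the same definition as [3].

**Definition 3.1.** Let $p\in M$ and $v\in T_pM$. Take a chart $\varphi$ whose domain contains $p$, and put $F:=f\circ\varphi^{-1}$. The generalized directional derivative and the generalized gradient are

$$f^\circ(p;v):=\limsup_{u\to\varphi(p),\ \lambda\downarrow0}\frac{F(u+\lambda\,d\varphi_p(v))-F(u)}{\lambda},$$

$$\partial_cf(p):=\{\zeta\in T_pM:\langle\zeta,v\rangle\le f^\circ(p;v)\text{ for all }v\in T_pM\}.$$

We recall two basic facts about this definition, with their reasons.

First, the choice of chart does not matter. A change of charts $\psi$ is a local diffeomorphism, and $\psi(u+\lambda e)=\psi(u)+\lambda\,d\psi_{u_0}(e)+o(\lambda)$ as $u\to u_0$ and $\lambda\downarrow0$. The error changes the difference quotient of a Lipschitz function by $o(1)$.

Second, $f^\circ(p;\cdot)$ is finite, positively homogeneous and subadditive, as one sees by splitting the difference quotient in two. The Hahn–Banach theorem therefore gives (see [5, Propositions 2.1.1 and 2.1.2])

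$$f^\circ(p;v)=\max\{\langle\zeta,v\rangle:\zeta\in\partial_cf(p)\}. \tag{3.1}$$

Now choose the chart $\varphi=\exp_x^{-1}$, so that $F=f\circ\exp_x$. By (2.1) this chart sends $\gamma(t)$ to $(1-t)w$ and $\gamma'(t)$ to $-w$. The definition reads

$$f^\circ(\gamma(t);\pm\gamma'(t))=\limsup_{u\to(1-t)w,\ \lambda\downarrow0}\frac{F(u\mp\lambda w)-F(u)}{\lambda}. \tag{3.2}$$

Keeping only the points $u=(1-s)w$, we get

$$f^\circ(\gamma(t);\pm\gamma'(t))\ge\limsup_{s\to t,\ \lambda\downarrow0}\frac{f(\gamma(s\pm\lambda))-f(\gamma(s))}{\lambda}, \tag{3.3}$$

where, as usual, $s=t$ is allowed.

## 4 Strong convexity and monotonicity

**Definition 4.1.** Let $\alpha\in\mathbb R$. We call $f$ *$\alpha$-convex* if for all $x\ne y$ and $t\in(0,1)$,

$$f(\gamma(t))\le tf(x)+(1-t)f(y)-\alpha t(1-t)d(x,y)^2. \tag{4.1}$$

We call $\partial_cf$ *$2\alpha$-monotone* if for all $x\ne y$, $\zeta\in\partial_cf(x)$ and $\eta\in\partial_cf(y)$,

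$$\langle P_{1,\gamma}^0\zeta-\eta,\exp_y^{-1}x\rangle\ge2\alpha\,d(x,y)^2. \tag{4.2}$$

The case $\alpha=0$ is convexity and monotonicity, and with strict inequalities it is strict convexity and strict monotonicity. The case $\alpha>0$ is strong convexity and strong monotonicity. So the next theorem contains Theorems 4.1, 4.2 and 4.3 of [3], and also the strict version stated there without proof.

**Theorem 4.1.** *Let $M$ be a finite dimensional Hadamard manifold, let $f:M\to\mathbb R$ be locally Lipschitz and let $\alpha\in\mathbb R$. The following are equivalent:*

*(i) $f$ is $\alpha$-convex;*

*(ii) for all $x\neq y$ and $\eta\in\partial_cf(y)$,*

$$f(x)-f(y)\ge\langle\eta,\exp_y^{-1}x\rangle+\alpha\,d(x,y)^2; \tag{4.3}$$

*(iii) $\partial_cf$ is $2\alpha$-monotone.*

*The three conditions obtained by making (4.1), (4.2) and (4.3) strict are also equivalent to one another.*

*Proof.* **(i) ⇒ (ii).** Let $F=f\circ\exp_x$, and let $K$ be a Lipschitz constant of $F$ near $w$. The geodesic from $\exp_xu$ to $x$ is $\lambda\mapsto\exp_x(u-\lambda u)$, and it has length $\|u\|$. Apply (4.1) to this geodesic. For $u$ near $w$ and small $\lambda>0$ we obtain

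$$\begin{aligned}\frac{F(u-\lambda w)-F(u)}{\lambda}&\le\frac{F(u-\lambda u)-F(u)}{\lambda}+K\|u-w\|\\&\le f(x)-F(u)-\alpha(1-\lambda)\|u\|^2+K\|u-w\|.\end{aligned}$$

Let $u\to w$ and $\lambda\downarrow0$. By (3.2) at $t=0$, every $\eta\in\partial_cf(y)$ satisfies

$$\langle\eta,\gamma'(0)\rangle\le f^\circ(y;\gamma'(0))\le f(x)-f(y)-\alpha\ell^2,$$

which is (4.3). If (i) is strict, apply (4.3) with $\gamma(\tfrac12)$ in place of $x$:

$$\tfrac12\langle\eta,\gamma'(0)\rangle+\tfrac14\alpha\ell^2\le f(\gamma(\tfrac12))-f(y)<\tfrac12\big(f(x)-f(y)\big)-\tfrac14\alpha\ell^2.$$

Hence (ii) is strict.

**(ii) ⇒ (iii).** Add (4.3) to the same inequality with $x$ and $y$ exchanged. By (2.1) this gives

$$\langle\zeta,\gamma'(1)\rangle-\langle\eta,\gamma'(0)\rangle\ge2\alpha\ell^2,$$

with strict inequality if (ii) is strict. By (2.2) this is (4.2).

**(iii) ⇒ (i).** Assume first that (iii) is strict. Fix $x\ne y$, let $q(t)$ be the right hand side of (4.1), and put $h:=f\circ\gamma-q$. Then $h(0)=h(1)=0$ and $q''=2\alpha\ell^2$.

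Suppose that $h(t)\ge0$ for some $t\in(0,1)$. Since $h(0)\le h(t)$ and $h(1)\le h(t)$, the continuous function $h$ attains its minimum over $[0,t]$ at some $a<t$, and its minimum over $[t,1]$ at some $b>t$. Thus $h(a+\lambda)\ge h(a)$ and $h(b-\lambda)\ge h(b)$ for small $\lambda>0$, and (3.3) gives

$$f^\circ(\gamma(a);\gamma'(a))\ge q'(a),\qquad f^\circ(\gamma(b);-\gamma'(b))\ge-q'(b).$$

By (3.1) there are $\eta\in\partial_cf(\gamma(a))$ and $\zeta\in\partial_cf(\gamma(b))$ with

$$\langle\zeta,\gamma'(b)\rangle-\langle\eta,\gamma'(a)\rangle\le q'(b)-q'(a)=2\alpha(b-a)\ell^2.$$

Multiply by $b-a$ and use (2.2). Since $d(\gamma(a),\gamma(b))=(b-a)\ell$, this contradicts the strict form of (4.2) at the points $\gamma(b)$ and $\gamma(a)$. Therefore $h<0$ on $(0,1)$, which is the strict form of (i).

In general, (iii) for $\alpha$ implies the strict form of (iii) for every $\beta<\alpha$. So (4.1) holds with every such $\beta$ in place of $\alpha$, and we let $\beta\uparrow\alpha$. $\square$

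**Remark 4.2.** The last implication also closes a gap in the proof of [3, Theorem 4.3]. That proof reaches $\sigma>2\alpha t_0$ for arbitrary $\sigma>0$ and treats this as a contradiction. However, the mean value point $t_0\in(0,1)$ depends on $\sigma$. The argument above shows that the theorem is correct as stated, including its constants.

**Remark 4.3.** Although it was not needed, the mean value theorem [3, Theorem 3.1] also follows quickly from (3.3). With the sign obtained in its proof in [3], it says that

$$f(x)-f(y)=\langle\zeta,\gamma'(t)\rangle\quad\text{for some }t\in(0,1)\text{ and }\zeta\in\partial_cf(\gamma(t)).$$

Indeed, put $m:=f(x)-f(y)$. The function $s\mapsto f(\gamma(s))-ms$ has equal values at $0$ and $1$, so it has an extremum at some $t\in(0,1)$. In (3.3) take $s=t$ at a minimum and $s=t\mp\lambda$ at a maximum. In both cases $f^\circ(\gamma(t);\pm\gamma'(t))\ge\pm m$. By (3.1), the convex set $\{\langle\zeta,\gamma'(t)\rangle:\zeta\in\partial_cf(\gamma(t))\}$ contains a number $\ge m$ and a number $\le m$. It therefore contains $m$.
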